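# COMPLEXITY OF COUNTING HYPOTHESES IN DATA WITH ONE FORBIDDEN SUBMATRIX

Claude

*Autonomous unpublished manuscript*

Counting JSM-hypotheses (essentially, formal concepts or maximal bicliques) is known to be #P-complete. The problem is classified here under every restriction given by one fixed forbidden submatrix, taken up to permutations of rows and of columns. For an explicit family of forbidden matrices, exact counting takes quasi-polynomial time. For every other matrix it is #P-complete and, under the exponential time hypothesis, needs exponential time. Approximate counting has a different boundary. If the zeros of the forbidden matrix form a disjoint union of paths, there is a randomized quasi-polynomial approximation scheme. Otherwise, approximation within some exponential factor is NP-hard.

When objects are described by sets of attributes, an intersection of several descriptions is a candidate explanation of a property that the objects share. The JSM-method generates such intersections as hypotheses. There may be exponentially many, so it is useful to know their number before generating them. Kuznetsov [1, Theorem 4] proved that computing this number is #P-complete.

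That theorem allows arbitrary data. We ask which local configurations must be allowed for the difficulty to persist. We prove #P-completeness in the absence of any one prescribed configuration outside a short list of types, and give an algorithm for each configuration on the list. We then answer the same question for estimates.

As in [1], the input is a pair $\langle U,\Omega\rangle$, where $U$ is a finite set of attributes and $\Omega\subseteq 2^U$ is a set of objects. Put $n=|U|+|\Omega|$. A *concept* is a pair $\langle H,\mathcal X\rangle$ such that $\mathcal X=\{X\in\Omega: H\subseteq X\}$ and $H=\bigcap\mathcal X$, the empty intersection being $U$. Write $h=|H|$ and $l=|\mathcal X|$. A *hypothesis* is a concept with $h\ge1$ and $l\ge2$.

The data form a binary matrix, with a one in row $X$ and column $u$ when $u\in X$. Its *zero graph* $G$ has a black vertex for each row, a white vertex for each column, and an edge for each zero. The neighbourhood $U\setminus X$ of a black vertex is its *zero set*.

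For any graph $K$, let $\mu(K)$ be the number of inclusion-maximal independent sets; it equals 1 if $K$ has no vertices. We write $K[S]$ for the subgraph induced by $S$, and $N[S]$ for $S$ together with its neighbours. The following facts are standard.

**Lemma 1.**

1. The number of concepts equals $\mu(G)$. It also equals the number of distinct unions of zero sets, including the empty union.
2. At most $n+2$ concepts are not hypotheses, and they can be listed in polynomial time.
3. For every graph $K$ and vertex set $S$, we have $\mu(K[S])\le\mu(K)$.

**Proof.** The set $H\cup\mathcal X$ is independent exactly when every member of $\mathcal X$ contains $H$. It is maximal exactly when $\langle H,\mathcal X\rangle$ is a concept. A concept is determined by $H$, which ranges over all intersections of objects; now take complements.

Each of the conditions $H=\varnothing$, $\mathcal X=\varnothing$ and $\mathcal X=\{X\}$ determines at most one concept. This gives statement 2.

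Finally, a maximal independent set $I$ of $K[S]$ extends to a maximal independent set of $K$ whose intersection with $S$ is $I$. ∎

Thus the number $\nu$ of hypotheses is $\mu(G)-r$ for a known $r\le n+2$. An estimate of $\nu$ within a given factor yields an estimate of $\mu(G)$ within the same factor. Conversely, $\nu=0$ exactly when no two objects intersect. Otherwise $\mu(G)\le(n+3)\nu$, so relative error $\varepsilon/(n+3)$ for $\mu(G)$ gives relative error $\varepsilon$ for $\nu$. We may therefore work with $\mu(G)$ throughout. We may also allow repeated rows, since deleting repetitions does not change $\mu$.

We identify a binary matrix with its zero graph. We say that $G$ *contains* $F$ if $F$ is obtained by deleting and permuting rows and columns. Equivalently, $G$ has an induced copy of $F$ with the same colours. Otherwise $G$ is *$F$-free*.

Let $P_k$ be the path on $k$ vertices. For odd $k$, let $P_k^\bullet$ have black ends and $P_k^\circ$ white ends. "$P_t$-free" means having no induced path on $t$ vertices, regardless of colours. The sign $+$ denotes disjoint union, and $sF$ denotes $s$ disjoint copies of $F$. A *linear forest* is a disjoint union of paths.

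**Definition.** A matrix is *light* if, for some $s\ge1$, it is contained in one of

$$sP_5^\bullet,\qquad sP_5^\circ,\qquad P_7^\bullet+sP_2,\qquad P_7^\circ+sP_2. \tag{1}$$

**Example.** In matrix form,

$$P_2=(0),\qquad P_5^\bullet=\begin{pmatrix}0&1\\0&0\\1&0\end{pmatrix},\qquad P_7^\bullet=\begin{pmatrix}0&1&1\\0&0&1\\1&0&0\\1&1&0\end{pmatrix}.$$

Exchanging the colours transposes the matrix. A disjoint union places blocks along the diagonal and fills the other entries with ones. Every light matrix is a linear forest, but $P_8$, $P_6+P_3^\bullet$ and $P_5^\bullet+P_5^\circ$ are linear forests that are not light.

For a fixed matrix $F$ we consider two problems.

**Problem 1.** Given $F$-free data, find the number of hypotheses.

**Problem 2.** Given $F$-free data, estimate the number of hypotheses.

Without a restriction, exact counting is #P-complete [1, 2]. Goldberg, Gysel and Lapinskas [3] proved that counting maximal independent sets in bipartite graphs is as hard to approximate as #SAT. Conditional running-time lower bounds for unrestricted inputs appear in [4].

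Two sources of polynomial cases are well known. First, $sP_2$-free data have only polynomially many concepts [5, 6]. Second, counting is polynomial on graphs of bounded clique-width [7]. By the classification of Dabrowski and Paulusma [8], forbidding a matrix with at least one row and one column bounds the clique-width only in a few cases, all with at most six vertices. To my knowledge, neither problem has previously been classified over all $F$.

Below, #P-completeness refers to polynomial-time Turing reductions, as in [1]. The exponential time hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\eta m})$. Constants may depend on $F$.

**Theorem 2.** Let $F$ be a fixed binary matrix.

(a) If $F$ is light, Problem 1 can be solved deterministically in time $n^{O(\log^2 n)}$.

(b) If $F$ is not light, Problem 1 is #P-complete. Under ETH it cannot be solved in time $2^{o(n)}$.

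(c) If $F$ is a linear forest, then for $0<\varepsilon\le1$ a randomized algorithm solves Problem 2 with relative error $\varepsilon$, with probability at least $3/4$, in time $n^{O(\log^2 n)}\varepsilon^{-O(1)}$.

(d) If $F$ is not a linear forest, there is $c>0$ such that solving Problem 2 within a factor $2^{cn}$ is NP-hard.

Consequently, unless all of #P can be computed in quasi-polynomial time, Kuznetsov's theorem holds for $F$-free data if and only if $F$ is not light. The boundary for approximation is likewise exact unless NP has randomized quasi-polynomial algorithms.

We begin with the algorithms. Gartland and Lokshtanov [9] showed that a maximum independent set of a $P_t$-free graph can be found in quasi-polynomial time. The next lemma is the branching argument of Pilipczuk, Pilipczuk and Rzążewski [10], stated in the form needed for counting. It uses a result of Gyárfás [11] (see [10, Theorem 3]): a $P_t$-free graph $C$ has a set $D$ of at most $t$ vertices such that every component of $C-N[D]$ has at most half the vertices of $C$.

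**Lemma 3.** Fix $t$. For a $P_t$-free graph $K$ on $m\ge2$ vertices, one can construct in time $m^{O(\log m)}$ a list of pairs $(J_i,R_i)$ of vertex sets such that:

1. $J_i$ is independent and $R_i\cap N[J_i]=\varnothing$;
2. every independent set $I$ satisfies $J_i\subseteq I\subseteq J_i\cup R_i$ for exactly one $i$;
3. every component of $K[R_i]$ has at most $m/2$ vertices.

**Proof.** Start with $(\varnothing,V(K))$. Whenever a pair $(J,R)$ has a component $C$ of $K[R]$ with more than $m/2$ vertices, choose $v\in C$ and replace the pair by

$$(J,\ R\setminus\{v\})\qquad\text{and}\qquad(J\cup\{v\},\ R\setminus N[v]).$$

This preserves properties 1 and 2, and property 3 holds at termination.

To choose $v$, let $p_R(a,b)$ be the number of induced paths from $a$ to $b$ in $K[R]$, allowing $a=b$. Put

$$\varphi(R)=\sum_{(a,b)\in V(K)^2}\log_2\bigl(1+p_R(a,b)\bigr).$$

Then $0\le\varphi(R)\le tm^2\log_2(m+1)$.

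Apply Gyárfás's result to $C$. At least $|C|^2/2>m^2/8$ ordered pairs of vertices of $C$ do not lie in a common component of $C-N[D]$. Each such pair has $p_R(a,b)\ge1$, and all its paths meet $N[D]$. Hence, for some $v\in D$, there are at least $m^2/(8t)$ of these pairs for which $N[v]$ meets at least $p_R(a,b)/t$ paths.

Deleting $N[v]$ multiplies each corresponding number $1+p_R(a,b)$ by at most $1-1/(2t)$. It therefore decreases $\varphi$ by at least $m^2/(16t^2)$. A vertex giving such a decrease can be found in polynomial time by listing the induced paths.

A branch of the process has at most $m$ steps, and $\varphi$ never increases. So only $O(\log m)$ steps on a branch take the second alternative, and there are $m^{O(\log m)}$ branches. ∎

For vertex weights $w$, possibly negative, let $Z(K)=\sum_I\prod_{v\in I}w(v)$, summed over all independent sets. Lemma 3 gives

$$Z(K)=\sum_i\ \prod_{v\in J_i}w(v)\prod_{C\text{ a component of }K[R_i]}Z(C). \tag{2}$$

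The recursion has depth at most $\log_2m$. It computes $Z(K)$ for $P_t$-free $K$ with $m^{O(\log^2m)}$ arithmetic operations.

Formula (2) ignores maximality. We impose it by inclusion–exclusion over undominated vertices, a familiar device in domination problems [12]. Define a graph $G^*$ with two vertices $v,v'$ for each vertex $v$ of $G$. Its edges are all pairs $vv'$, together with $uv$, $uv'$ and $u'v$ for every edge $uv$ of $G$. No two primed vertices are adjacent.

An independent set of $G^*$ consists of an independent set $I$ of $G$ and the primed copies of an arbitrary set $D\subseteq V(G)\setminus N[I]$. Give unprimed vertices weight $1$ and primed vertices weight $-1$. The sum over $D$ vanishes unless $N[I]=V(G)$, so

$$Z(G^*)=\mu(G). \tag{3}$$

The graph $G^*$ can have long induced paths even when $G$ has none. The next lemma shows what such paths force in $G$, and is the source of the list (1). We use a theorem of Galvin, Rival and Sands [13]: for all $k$ and $d$, every graph with a sufficiently long path, not necessarily induced, has an induced $P_k$ or a complete bipartite subgraph $K_{d,d}$.

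**Lemma 4.** For every $s\ge1$ there is $t$ such that, if $G$ is a zero graph and $G^*$ has an induced $P_t$, then $G$ contains all four graphs in (1).

**Proof.** By symmetry of the colours, it suffices to find $sP_5^\bullet$ and $P_7^\bullet+sP_2$. Put $k=6s+8$. An induced $P_k$ contains both graphs, so assume that $G$ is $P_k$-free. Throughout, $t$ is sufficiently large in terms of $s$.

Take an induced $P_t$ in $G^*$. If it uses both $v$ and $v'$, then $v'$ is an end, because every other neighbour of $v'$ is adjacent to $v$. Delete the two ends. The remaining vertices are copies of distinct vertices $v_1,\dots,v_{t-2}$ of $G$, which we call *terms*. Call $v_i$ *marked* if the remaining path uses $v_i'$. Call an edge of $G$ between nonconsecutive terms a *chord*. The definition of $G^*$ gives two properties.

(i) Consecutive terms are adjacent in $G$ and are not both marked.

(ii) Both ends of every chord are marked.

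Since $G$ is $P_k$-free, any $k$ consecutive terms span a chord. This gives a third property.

(iii) Any $k$ consecutive terms include marked terms of both colours, and also two consecutive unmarked terms.

For the last assertion, note that otherwise marked and unmarked terms would alternate. The colours also alternate, so all the marked terms would have one colour.

By (iii), choose $s$ marked black terms $v_i$, with $3\le i\le t-4$, whose indices differ pairwise by at least 6. In each segment $v_{i-2},\dots,v_{i+2}$, the two white terms are unmarked by (i). Every chord has a marked white end, so no chord joins two vertices of these segments. The segments therefore induce $sP_5^\bullet$.

Next apply the Galvin–Rival–Sands theorem, with $d=5k$, to the graph induced by the terms. It gives a white term $y=v_p$ adjacent to at least $5k$ terms. Choose two of these, $v_i$ and $v_j$, so that the index intervals

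$$[i,i+k],\qquad[j,j+k],\qquad\{p\}$$

lie in $[1,t-2]$ and are pairwise at distance at least 2. This is possible because at most $4k+6<5k$ indices are excluded at either choice.

By (iii), the first interval includes an unmarked black term, and by (ii) this term is not adjacent to $y$. Let $a_1$ be the first black term of the interval that is not adjacent to $y$. Since $v_i$ is black and adjacent to $y$, the interval contains three consecutive terms $x_1,b_1,a_1$, with $x_1$ adjacent to $y$. The edge $x_1y$ is a chord. Thus $x_1$ is marked and $b_1$ is unmarked. Obtain $x_2,b_2,a_2$ from the second interval in the same way.

Consider the path

$$a_1,\ b_1,\ x_1,\ y,\ x_2,\ b_2,\ a_2.$$

Its white vertices $b_1,b_2$ lie on no chord, and $y$ is adjacent to neither $a_1$ nor $a_2$. Hence it is an induced $P_7^\bullet$.

Finally, (iii) supplies $s$ pairs of consecutive unmarked terms, at index distance at least 2 from one another and from these seven vertices. They lie on no chord, so they complete an induced $P_7^\bullet+sP_2$. ∎

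**Proof of Theorem 2(a).** If $F$ is light, an $F$-free graph $G$ omits one of the graphs (1), for an $s$ depending only on $F$. By Lemma 4, $G^*$ is $P_t$-free for a fixed $t$. It has $2n$ vertices, so (2) and (3) give the stated time. ∎

For a linear forest that is not light, $G^*$ may have long induced paths. We then apply Lemma 3 to $G$ itself and enforce maximality by rejection sampling, in the spirit of Karp, Luby and Madras [14]. Statement 3 of Lemma 1 keeps the acceptance probability large enough. This argument does not need bipartiteness.

**Theorem 5.** Fix $t$. For an $n$-vertex $P_t$-free graph $G$ and $0<\varepsilon\le1$, one can estimate $\mu(G)$ with relative error $\varepsilon$, with probability at least $3/4$, in time $n^{O(\log^2n)}\varepsilon^{-O(1)}$.

**Proof.** Apply Lemma 3 to $G$, then to every component of every $G[R_i]$, and continue down to single vertices. This gives a tree of $T=n^{O(\log^2n)}$ graphs. All the lists have length at most $L=n^{O(\log n)}$.

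Write $u\approx_\delta v$ if $2^{-\delta}\le u/v\le2^\delta$. Put $d=\lceil\log_2n\rceil$ and $\delta_j=\varepsilon(4n)^{j-d}$. For each graph $K$ of the tree with at most $2^j$ vertices, we construct an estimate $\hat\mu(K)$ and a sampler of maximal independent sets such that

$$\hat\mu(K)\approx_{\delta_j}\mu(K),\qquad \Pr[\text{the sampler returns }I]\approx_{\delta_j}1/\mu(K) \tag{4}$$

for every maximal independent set $I$ of $K$. Each estimate is computed once, from the leaves upwards, and then kept fixed. Single vertices are trivial.

Suppose that $K$ has at most $2^{j+1}$ vertices, where $j<d$, and that (4) holds for its children with $\delta=\delta_j$. Let $M_i$ be the product of $\hat\mu(C)$ over the components $C$ of $K[R_i]$, and let $M=\sum_iM_i$. A *trial* has three steps:

1. Choose $i$ with probability $M_i/M$.
2. Independently sample a set $I_C$ in every component $C$ of $K[R_i]$.
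3. Accept $J_i\cup\bigcup_CI_C$ if it is a maximal independent set of $K$.

By (4), each outcome $(i,(I_C))$ has probability

$$\frac1M\prod_C\hat\mu(C)\Pr[I_C]\ \approx_{2n\delta}\ \frac1M.$$

Every maximal independent set $I$ of $K$ arises from exactly one outcome. Indeed, $i$ is determined by property 2 of Lemma 3. The set $I\cap R_i$ is maximal in $K[R_i]$, since no vertex of $R_i$ has a neighbour in $J_i$.

The acceptance probability $a$ therefore satisfies $a\approx_{2n\delta}\mu(K)/M$. By Lemma 1,

$$M_i\le2^{n\delta}\mu(K[R_i])\le2^{n\delta}\mu(K).$$

Since $4n\delta\le1$, it follows that $a\ge2^{-3n\delta}/L\ge1/(2L)$.

The sampler for $K$ repeats trials until one is accepted. It satisfies (4) with error $4n\delta=\delta_{j+1}$. For the estimate, run $O(L\delta^{-2}\log(2T))$ trials and let $\hat a$ be the fraction accepted. By the Chernoff bound, $\hat a\approx_\delta a$ except with probability $1/(8T)$. In that case $\hat\mu(K)=\hat aM$ also satisfies (4) with error $\delta_{j+1}$.

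With probability at least $7/8$, all estimates satisfy (4). At the root this gives $\hat\mu(G)\approx_\varepsilon\mu(G)$, and hence relative error at most $\varepsilon$.

It remains to bound the time. Take the numbers of trials to be powers of two. The estimates are then dyadic rationals with $n^{O(\log n)}\log(2/\varepsilon)$ bits. Apart from its recursive calls, a trial takes expected time $\sigma=n^{O(\log n)}\varepsilon^{-O(1)}$. As long as the estimates satisfy (4), the expected sampling times obey

$$\tau_{j+1}\le2L(n\tau_j+\sigma).$$

So the expected total time until completion, or until the first bad estimate, is $n^{O(\log^2n)}\varepsilon^{-O(1)}$. Stopping at eight times this bound adds at most $1/8$ to the failure probability. ∎

**Proof of Theorem 2(c).** A coloured linear forest is contained in every sufficiently long path with alternating colours. Thus $F$-free graphs are $P_t$-free for a fixed $t$, and Theorem 5 applies. ∎

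We turn to the lower bounds. For a simple graph $\Gamma=(V,E)$, define

$$\Phi(x_v;y_e)=\sum_{S\subseteq V}\ \prod_{v\in S}x_v\prod_{e\in E:\ e\cap S=\varnothing}y_e.$$

Setting all $x_v=z$ and all $y_e=0$ gives the generating polynomial of the vertex covers of $\Gamma$ by size. We build two families of zero graphs, each of which evaluates $\Phi$.

The graph $A(\Gamma,p,q)$ is a variant of the construction in [3]. It depends on integers $p_v,q_e\ge0$. Its white vertices are the elements of $V$, the pairs $(v,i)$ with $1\le i\le p_v$, and the pairs $(e,j)$ with $1\le j\le q_e$. Its zero sets are all sets of the forms

$$\{v\},\qquad\{v,(v,i)\},\qquad\{v,(e,j)\}\ \text{ with }v\in e.$$

A union can meet $V$ in any set $S$. It may then include any of the pairs $(v,i)$ with $v\in S$ and any of the pairs $(e,j)$ with $e\cap S\ne\varnothing$, and no others. By Lemma 1,

$$\mu(A)=2^{\sum_e q_e}\,\Phi(2^{p_v};2^{-q_e}). \tag{5}$$

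The zero sets are distinct and have at most two elements. Hence $A$ has no 4-cycle and no black vertex of degree greater than 2.

The graph $B(\Gamma,p,q)$ is defined when $\Gamma$ has maximum degree at most 3 and all $p_v,q_e\ge3$. Graphs of this shape were used to study width parameters in [15, 16].

Let $W_v$ consist of the incidences $(v,e)$ at $v$, padded with new elements to size $p_v$. Let $W_e$ consist of the two incidences at $e$, padded with new elements to size $q_e$. Let $W$ be the union of all these sets. The sets $W_v$ are pairwise disjoint, as are the sets $W_e$, and $W_v$ meets $W_e$ exactly when $v\in e$.

The white vertices of $B$ are the elements of $W\cup E$. There are two kinds of black vertices:

- for each $w\in W$, a vertex $a_w$ with zero set $\{w\}\cup\{e:w\in W_e\}$;
- each $v\in V$, with zero set $W_v\cup E$.

**Lemma 6.** Every induced cycle of $B$ has length 4, and every induced linear forest of $B$ is light. Moreover,

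$$\frac{\mu(B)}{2^{|W|}}=2-\prod_v(1-2^{-p_v})-\prod_e(1-2^{-q_e})+\Phi(-2^{-p_v};1-2^{-q_e}). \tag{6}$$

**Proof.** The set $V\cup E$ induces a complete bipartite graph, which we call the *core*. The other vertices induce the matching with edges $wa_w$. Each of them has at most one neighbour in the core. A cycle that leaves the core therefore includes a path $v,w,a_w,e$. As $ve$ is an edge, such a cycle can be induced only if it has length 4. Induced cycles inside the core also have length 4.

Let $F$ be an induced linear forest. The components of $B-E$ are single edges and trees formed by paths $v,w,a_w$ with a common black end $v$. Every path in such a component is contained in $P_5^\bullet$. So if $F$ avoids $E$, it is contained in some $sP_5^\bullet$. Symmetrically, if $F$ avoids $V$, it is contained in some $sP_5^\circ$.

Suppose that $F$ meets both $V$ and $E$. Its intersection with the core is then a path on two or three vertices. Within $F$, this path extends by at most two vertices at each end. Every other component of $F$ lies in the matching. Thus $F$ is contained in some $P_7^\bullet+sP_2$ or $P_7^\circ+sP_2$.

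To prove (6), consider a set $Y\subseteq W$. Call $v$ *full* if $W_v\subseteq Y$, and call $e$ *empty* if $W_e\cap Y=\varnothing$. The zero sets of the vertices $a_w$ give exactly $2^{|W|}$ unions, namely the sets $Y\cup\{e:e\text{ is not empty}\}$. The unions that use a vertex of $V$ are the sets $Y\cup E$ for which some $v$ is full. Such a union is new exactly when some $e$ is empty. For uniformly random $Y$, it follows that

$$\mu(B)/2^{|W|}=1+\Pr[\text{some }v\text{ is full and some }e\text{ is empty}].$$

The two products in (6) are the probabilities that no $v$ is full and that no $e$ is empty. It remains to show that the last term of (6) is the probability that both these events occur.

Use inclusion–exclusion over a set $S$ of vertices required to be full. Under this requirement, no edge meeting $S$ is empty. The other edges are nonempty independently, with probabilities $1-2^{-q_e}$. The required probability is therefore

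$$\sum_{S\subseteq V}(-1)^{|S|}\prod_{v\in S}2^{-p_v}\prod_{e\cap S=\varnothing}(1-2^{-q_e}),$$

which is the last term of (6). ∎

We use three known facts about graphs $\Gamma$ with $m$ vertices and maximum degree at most 3. Let $\alpha(\Gamma)$ be the size of a largest independent set.

- Counting independent sets, or equivalently vertex covers, is #P-complete [17].
- Under ETH, there is $\eta>0$ such that the size of a minimum vertex cover cannot be computed in time $O(2^{\eta m})$ [18, 19].
- For some $\gamma>0$ it is NP-hard, given $\Gamma$ and $b$, to distinguish $\alpha(\Gamma)\ge b$ from $\alpha(\Gamma)\le b-\gamma m$ [20].

**Proof of Theorem 2(b).** A hypothesis can be checked in polynomial time, so the problem belongs to #P.

Suppose first that $F$ has a 4-cycle or a vertex of degree at least 3. Then all graphs $A$ are $F$-free, after exchanging their colours if necessary; this exchange preserves $\mu$. Otherwise, $F$ either has a component that is a cycle of length at least 6, or is a linear forest that is not light. In both cases all graphs $B$ are $F$-free, by Lemma 6. It therefore suffices to prove both lower bounds for each of the two families.

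We use Curticapean's block interpolation [21]. Let $\Gamma$ have $m$ vertices and maximum degree at most 3. Partition $V$ and $E$ separately into blocks of size at most $d$, using $r\le3m/d+2$ blocks in all. Identify the variables of $\Phi$ within each block. The result is a polynomial in $r$ variables, of degree at most $d$ in each.

Give the parameters $p_v$ or $q_e$ in each block a common value from $\{3,\dots,d+3\}$. Either (5) or (6) then evaluates our polynomial on a grid with $d+1$ distinct values in every coordinate. This takes $(d+1)^r$ evaluations of $\mu$, on graphs with $O(dm)$ vertices. Interpolation recovers the polynomial in time polynomial in $m$ and $(d+1)^r$. From it we obtain the number of vertex covers of each size.

With $d=2m$, this is a polynomial-time Turing reduction, which proves #P-hardness.

Now suppose that $\mu$ can be computed on the family in time $2^{o(n)}$. For constant $d$, the procedure takes time $(d+1)^{O(m/d+1)}2^{o(m)}$. For any $\eta>0$, this is $O(2^{\eta m})$ once $d$ is large enough, contradicting ETH. ∎

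The family $B$ cannot give hardness of approximation, since $\mu(B)$ always lies between $2^{|W|}$ and $2^{|W|+1}$. A third construction will deal with forbidden long cycles.

**Proof of Theorem 2(d).** Fix an integer $g$ greater than the number of vertices of $F$. Inserting $2g$ new vertices into every edge of $\Gamma$ increases $\alpha$ by exactly $g|E|$ [22] and multiplies $m$ by at most $1+3g$. So, with a smaller constant $\gamma$, the gap problem above remains NP-hard when $\Gamma$ has no cycle shorter than $g$. Take such a graph and fix an integer $k\ge5/\gamma$.

For $Q\subseteq V$, let $\operatorname{in}(Q)$ be the number of edges inside $Q$, and put

$$\Psi=\sum_{Q\subseteq V}(2^k-1)^{|Q|}\,2^{-k\operatorname{in}(Q)}.$$

Deleting one end of each edge inside $Q$ shows that $|Q|-\operatorname{in}(Q)\le\alpha$. A largest independent set contributes $(2^k-1)^\alpha$ to the sum. Therefore

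$$2^{k\alpha-m}\le\Psi\le2^{k\alpha+m}.$$

We construct an $F$-free graph $G$ with $O(m)$ vertices, and an integer $\lambda$, such that

$$|\log_2\mu(G)-\lambda-k\alpha|\le m. \tag{7}$$

*Case 1: $F$ has a 4-cycle or a vertex of degree at least 3.* Form $\Gamma_k$ by replacing each vertex of $\Gamma$ with $k$ independent copies and each edge with a complete bipartite graph. Let $G=A(\Gamma_k,p,q)$ with all $p_v=0$ and all $q_e=k$, exchanging colours if necessary to make it $F$-free. Taking complements of the sets $S$ in (5) gives

$$\mu(G)=2^{k^3|E|}\sum_{J\subseteq V(\Gamma_k)}2^{-k\operatorname{in}(J)},$$

where $\operatorname{in}(J)$ counts edges of $\Gamma_k$.

The sum is at least $2^{k\alpha}$, because $\Gamma_k$ has an independent set of size $k\alpha$. It is at most $\Psi$, because exactly $(2^k-1)^{|Q|}$ sets $J$ project onto a given $Q$, and each has $\operatorname{in}(J)\ge\operatorname{in}(Q)$. Thus (7) holds with $\lambda=k^3|E|$.

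*Case 2: a component of $F$ is a cycle of length at least 6.* The white vertices of $G$ are the pairs $(v,i)$ with $1\le i\le k$ and the pairs $(e,j)$ with $1\le j<2^k$. The zero sets are all singletons $\{(v,i)\}$ and all sets

$$\{(v,1),\dots,(v,k)\}\cup\{(e,1),\dots,(e,j)\}\qquad(v\in e,\ 1\le j<2^k).$$

A union can include any set of pairs $(v,i)$. Let $Q$ be the set of vertices $v$ for which some such pair is missing. For an edge $e$ inside $Q$, no pair $(e,j)$ can be present. For every other edge, the pairs present form any one of $2^k$ initial segments, and these choices are independent. Hence $\mu(G)=2^{k|E|}\Psi$, and (7) holds with $\lambda=k|E|$.

To see that $G$ is $F$-free, consider an induced cycle of length at least 6. Black vertices with singleton zero sets lie on no cycle, so delete them. Then any two white vertices belonging to the same vertex or the same edge of $\Gamma$ have nested neighbourhoods. They cannot both lie on our cycle. Every remaining black vertex has its neighbours in the groups of one vertex $v$ and one edge $e\ni v$.

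The white vertices of the cycle therefore trace a cycle of $\Gamma$, alternating between distinct vertices and distinct edges. The length of our cycle is then at least $4g$, which exceeds the number of vertices of $F$. Thus $G$ is $F$-free.

These cases cover every $F$ that is not a linear forest. By (7), the number $\log_2\mu(G)-\lambda$ is at least $kb-m$ when $\alpha\ge b$, and at most $kb-4m$ when $\alpha\le b-\gamma m$. An estimate within a factor $2^m$ distinguishes the two. Since $n=O(m)$, we can choose $c>0$ with $cn\le m$. ∎

The classification extends to the size functionals studied in [1].

**Corollary.** Let $f$ be one of $h$, $l$ and $h+l$. Given $F$-free data and an integer $k$, consider counting the hypotheses with $f=k$, with $f\le k$, or with $f\ge k$. Each of these problems can be solved in time $n^{O(\log^2n)}$ if $F$ is light, and is #P-complete otherwise.

**Proof.** In $G^*$, give unprimed white vertices weight $\xi$, unprimed black vertices weight $\zeta$, and primed vertices weight $-1$. The argument for (3) shows that $Z(G^*)$ is the sum of $\xi^h\zeta^l$ over all concepts. For light $F$, compute this polynomial by (2) and subtract the terms of the exceptional concepts in Lemma 1.

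For other $F$, each of the problems belongs to #P, and its answers for $0\le k\le n$ determine the total number of hypotheses. Theorem 2(b) applies. ∎

The algorithms obtained here are quasi-polynomial. Whether parts (a) and (c) of Theorem 2 hold with polynomial time is left open, as is the classification for arbitrary finite sets of forbidden matrices.
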